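\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\QMF}{\mathcal Q_{\mathrm{MF}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}

\title{A Short Proof of the Phase Transitions of Tempered Variational Bayesian Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mean-field variational inference in a wide linear network forgets the data unless the likelihood is tempered. For one hidden layer of width $M$ and temperature $T=\tau/M^c$, Zhang and Randrianarisoa determined the limiting predictive distribution: its mean has a phase transition at $c=1/2$ and its variance has one at $c=1$. We give a short, self-contained proof of their theorem by completing a square. Up to a constant and an explicit nonnegative remainder, the variational objective is the squared $L^2$ distance between the network and a shifted sum of i.i.d.\ random vectors. Testing one explicit distribution shows that this squared distance is $O(M^{-1/2})$ at every minimizer, uniformly in $T$. All regimes then follow from one application of the classical central limit theorem. The proof uses no first-order conditions and no information on the structure of the minimizers, and it also covers approximate minimizers.
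\end{abstract}

\section{Introduction}\label{sec:introduction}

A Bayesian neural network expresses uncertainty about its predictions through a posterior distribution on its weights. At large width, a suitably scaled Gaussian prior induces the neural network Gaussian process (NNGP) on functions \citep{Neal1996}, and the exact posterior approaches the NNGP posterior \citep{Hron2020}. In practice the posterior is often replaced by its closest member, in Kullback-Leibler (KL) divergence, within a family of factorized Gaussians. This is Gaussian mean-field variational inference \citep{Blei2017}, and its large-width limit can be very different.

\paragraph{Prior dominance and tempering.}
For odd Lipschitz activations, \citet{Coker2022} show that the optimal mean-field predictions return to those of the prior as the width $M$ grows. One can strengthen the data by raising the likelihood to a power $1/T>1$. \citet{ZR2026} find exactly what this achieves in a linear network with one hidden layer when $T=\tau/M^c$. The limiting mean moves from zero to the least-squares prediction at $c=1/2$, while the limiting variance moves from its prior value to zero at $c=1$. This is their main theorem, restated below as Theorem~\ref{thm:main}.

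\paragraph{Analysis through stationary points.}
The original proof, which is the only one we know of, locates the minimizers of the nonconvex objective. It first establishes that at most one neuron has nonzero means, and derives identities for that neuron from the first-order conditions. A Hessian computation decides when such a neuron must be present. Two subsequence arguments, for $c=1/2$ and for $c>1/2$, identify its contribution, and the other neurons are treated regime by regime with Lyapunov's theorem or Chebyshev's inequality \citep[Appendices A.2, B.2, B.3 and E.3]{ZR2026}. The closely related problem of variational matrix factorization at fixed size was solved exactly by \citet{Nakajima2013}, who reduce it to quartic equations. We use none of these results.

\paragraph{Analysis by comparison.}
We instead compare the value of the objective at a minimizer with its value at an explicit distribution, as \citet{Coker2022} do with the prior in the untempered case. The tools that make this comparison sharp are familiar. We realize all variational distributions on one probability space by reparameterization \citep{KingmaWelling2014} and work in the resulting $L^2$ space, as in \citet{Domke2020}. For the means, we rely on the principle that quadratic penalties on two factors act as a norm penalty on their product, which leads to soft thresholding \citep{Srebro2004,Hoff2017}. The same principle gives the threshold in Lemma~3.1 of \citet{ZR2026}. For the covariances, we distribute logarithms among monomials, as in the weighted AM-GM bounds of geometric programming \citep{Duffin1967}. Our weights come from the fixed-point equation of \citet{ZR2026}, who also note that the covariances of a zero-mean neuron, suitably scaled, depend on $T$ only through $MT$.

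\paragraph{Contributions.}
The limit theorem is due to Zhang and Randrianarisoa. This paper adds two things.
\begin{enumerate}
\item An exact decomposition of the objective (Lemma~\ref{lem:identity}), which yields the whole theorem by a single argument. The only outside facts required are the formula for the KL divergence between Gaussians, the inequality $\log y\le y-1$, the i.i.d.\ central limit theorem and Slutsky's lemma.
\item A finite-width bound, obtained along the way, that holds for every temperature and every variational distribution (Lemma~\ref{lem:bound}). It extends the theorem to approximate minimizers, and shows that no sequence of temperatures recovers both moments of the NNGP posterior (Corollary~\ref{cor:recovery}).
\end{enumerate}

\section{Setting}\label{sec:setting}
The model, the assumptions and the variational family are those of \citet{ZR2026}. All norms are Euclidean.

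\subsection{Model}
Neuron $m\in\{1,\ldots,M\}$ has input weights $a_m\in\R^d$ and output weight $b_m\in\R$. The network computes
\begin{equation*}
f(x)=\beta^\top x,\qquad \beta=\sum_{m=1}^M b_ma_m\in\R^d.
\end{equation*}
Under the prior $p$, the weights are independent, with $a_m\sim\mathcal N(0,I_d/d)$ and $b_m\sim\mathcal N(0,1/M)$. Given the weights, the responses $y_i\sim\mathcal N(f(x_i),\sigma^2)$, $1\le i\le n$, are independent. The data, $d$ and $\sigma^2>0$ stay fixed as $M$ grows. We assume throughout that
\begin{equation}\label{eq:assumptions}
Q=\frac1n\sum_{i=1}^n x_ix_i^\top=I_d,\qquad R=\frac1n\sum_{i=1}^n y_ix_i^\top\neq0,
\end{equation}
and we write $r=R^\top$, $\alpha=n/\sigma^2$ and $\tau_*=\alpha\|r\|/\sqrt d$. Expanding the square gives
\begin{equation}\label{eq:rss}
\frac1{\sigma^2}\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2=\alpha\|\beta-r\|^2+\text{const},
\end{equation}
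so $r$ is the vector of least-squares coefficients.

\subsection{Mean-Field Variational Family}
The family $\QMF$ consists of all laws $q$ under which $a_1,\ldots,a_M,b_1,\ldots,b_M$ are independent nondegenerate Gaussians. The means are arbitrary, and each $a_m$ may have any positive definite covariance matrix.

\section{Likelihood Tempering}\label{sec:tempering}

\subsection{Tempered Variational Objective}
Fix a width $M$ and a temperature $T>0$, and put $\epsilon=T/\alpha$. The tempered posterior $\pi_T$ is proportional to the prior times the $(1/T)$-th power of the likelihood. By \eqref{eq:rss}, $\pi_T\propto p\exp\{-\|\beta-r\|^2/(2\epsilon)\}$. Hence $2\epsilon\KL(q\,\|\,\pi_T)$ differs by a constant from
\begin{equation}\label{eq:objective}
F(q)=\E_q\|\beta-r\|^2+2\epsilon\KL(q\,\|\,p).
\end{equation}
We denote by $q_T^*$ any global minimizer of $F$ over $\QMF$.

\subsection{Completing the Square}\label{sec:square}
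We define a candidate mean $w$ and a candidate variance $v$ for $\beta$, and then measure every $q$ against them.

For the mean, soft-threshold $r$ at level $\epsilon\sqrt{dM}$:
\begin{equation}\label{eq:w}
e=\frac{r}{\max\{\|r\|,\,\epsilon\sqrt{dM}\}},\qquad
w=r-\epsilon\sqrt{dM}\,e=\Bigl(1-\frac{T\sqrt M}{\tau_*}\Bigr)_+r.
\end{equation}
Either $w=0$ or $\|e\|=1$. In both cases $\|e\|\le1$ and $w=\|w\|e$.

For the variance, given $\kappa>0$, define $s(\kappa)\in(0,1)$ and $v(\kappa)$ by
\begin{equation}\label{eq:s}
s(\kappa)+d\,\frac{\alpha s(\kappa)}{\alpha s(\kappa)+\kappa d}=1,\qquad
v(\kappa)=\frac1{\alpha/\kappa+d/s(\kappa)}.
\end{equation}
As a function of $s\in[0,1]$, the left side of the first equation increases continuously and strictly from $0$ to a value above $1$, so there is exactly one root. Take $\kappa=MT$, abbreviate $s=s(\kappa)$ and $v=v(\kappa)$, and set $\rho=\alpha s/(\alpha s+\kappa d)\in(0,1)$. Since $v=\kappa s/(\alpha s+\kappa d)$, we have
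\begin{equation}\label{eq:relations}
s+d\rho=1,\qquad v=\frac{s(1-\rho)}{d}=M\epsilon\rho.
\end{equation}

Now let $\xi_m\sim\mathcal N(0,I_d)$ and $\eta_m\sim\mathcal N(0,1)$, $m\ge1$, be independent. Each $q\in\QMF$ is the law of
\begin{equation}\label{eq:coupling}
a_m=\frac{\mu_m+\sqrt{1-\rho}\,S_m\xi_m}{\sqrt d},\qquad
b_m=\frac{\nu_m+\sqrt s\,t_m\eta_m}{\sqrt M},\qquad 1\le m\le M,
\end{equation}
for a unique choice of $\mu_m\in\R^d$, $\nu_m\in\R$, $t_m>0$ and symmetric $S_m\succ0$. Let $\beta_q=\sum_mb_ma_m$ be built from these variables. We compare it with
\begin{equation}\label{eq:Z}
Z=w+\sqrt{\frac vM}\sum_{m=1}^M\eta_m\xi_m,
\end{equation}
which does not depend on $q$ and has mean $w$ and covariance $vI_d$.

Write $\lambda_{m1},\ldots,\lambda_{md}$ for the eigenvalues of $S_m$, and let $h(y)=y-1-\log y\ge0$ for $y>0$. The vectors $\sqrt d\,a_m$ and scalars $\sqrt M\,b_m$ are standard Gaussian under $p$, so the Gaussian KL formula reads
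\begin{equation}\label{eq:KL}
2\KL(q\,\|\,p)=\sum_{m=1}^M\Bigl[\|\mu_m\|^2+\nu_m^2+h(st_m^2)+\sum_{j=1}^dh\bigl((1-\rho)\lambda_{mj}^2\bigr)\Bigr].
\end{equation}
This expression has compact sublevel sets in the parameters, because $h\to\infty$ at $0$ and at $\infty$. As $F$ is continuous and $F\ge2\epsilon\KL(\cdot\,\|\,p)$, a minimizer $q_T^*$ exists.

\begin{lemma}\label{lem:identity}
There is a constant $C$, independent of $q$, such that for every $q\in\QMF$,
\begin{equation}\label{eq:identity}
F(q)=C+\E\|\beta_q-Z\|^2+\epsilon\sum_{m=1}^MD_m(q),
\end{equation}
where $D_m(q)$ is the following sum of nonnegative terms:
\begin{equation*}
D_m(q)=\|\mu_m-\nu_me\|^2+(1-\|e\|^2)\nu_m^2+s\,h(t_m^2)+\sum_{j=1}^d\Bigl[(1-\rho)\,h(\lambda_{mj}^2)+2\rho\,h(t_m\lambda_{mj})\Bigr].
\end{equation*}
\end{lemma}

The reason is that $\|\beta-r\|^2-\|\beta-Z\|^2$ is affine in $\beta$, so subtracting $\E\|\beta_q-Z\|^2$ from $F$ removes all interaction between neurons (Appendix~\ref{app:identity}). A network of $M$ identically distributed neurons makes every $D_m$ vanish while staying close to $Z$. Comparing with it gives the next bound (Appendix~\ref{app:bound}).

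\begin{lemma}\label{lem:bound}
For every $M\ge1$, every $T>0$ and every $q\in\QMF$,
\begin{equation*}
\E\|\beta_q-Z\|^2\le F(q)-\min_{\QMF}F+2\|r\|\sqrt{d/M}.
\end{equation*}
\end{lemma}

\subsection{Phase Transitions}
By Lemma~\ref{lem:bound}, the optimal network has the same limit as $Z$. The mean of $Z$ is a function of $T\sqrt M$ and its variance is a function of $TM$, which accounts for the two critical exponents.

\begin{theorem}[{\citealp[Theorem~3.1]{ZR2026}}]\label{thm:main}
Assume \eqref{eq:assumptions}, fix $\tau,c>0$ and $x\in\R^d$, and for each $M$ choose any global minimizer $q_{T_M}^*$ at temperature $T_M=\tau/M^c$. Put
\begin{equation*}
v_0(x)=\frac{x^\top x}{d},\qquad v_1(x)=\frac{x^\top x}{\alpha/\tau+d/s(\tau)},
\end{equation*}
where, by \eqref{eq:s}, $s(\tau)$ is the only root in $(0,1)$ of $s=\bigl(1+\alpha d/(\alpha s+\tau d)\bigr)^{-1}$. As $M\to\infty$, the law of $f(x)$ under $q_{T_M}^*$ has the weak limit
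\begin{enumerate}
\item $\mathcal N(0,v_0(x))$ when $c<1/2$;
\item $\mathcal N\bigl((1-\tau/\tau_*)_+Rx,\,v_0(x)\bigr)$ when $c=1/2$, which is $\mathcal N(0,v_0(x))$ if $\tau\ge\tau_*$;
\item $\mathcal N(Rx,v_0(x))$ when $1/2<c<1$;
\item $\mathcal N(Rx,v_1(x))$ when $c=1$;
\item the point mass $\delta_{Rx}$ when $c>1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and Table~\ref{tab:limits} lists the limits from which the five cases are read.

\begin{table}[ht]
\centering
\caption{Limits of the two scales and of the parameters of $Z$ when $T_M=\tau/M^c$.}
\label{tab:limits}
\renewcommand{\arraystretch}{1.2}
\begin{tabular*}{\linewidth}{@{\extracolsep{\fill}}ccccc@{}}
\toprule
\textbf{Exponent} & $\lim T_M\sqrt M$ & $\lim w$ & $\lim T_MM$ & $\lim v$\\
\midrule
$c<1/2$ & $\infty$ & $0$ & $\infty$ & $1/d$\\
$c=1/2$ & $\tau$ & $(1-\tau/\tau_*)_+r$ & $\infty$ & $1/d$\\
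$1/2<c<1$ & $0$ & $r$ & $\infty$ & $1/d$\\
$c=1$ & $0$ & $r$ & $\tau$ & $v(\tau)$\\
$c>1$ & $0$ & $r$ & $0$ & $0$\\
\bottomrule
\end{tabular*}
\end{table}

\begin{remark}\label{rem:stronger}
The proof establishes convergence of the vector $\beta$, hence joint convergence at any finite set of inputs. It uses optimality only through $F(q_M)-\min F\to0$. The theorem therefore holds for every sequence $q_M\in\QMF$ for which $\KL(q_M\,\|\,\pi_{T_M})$ is within $o(M^c)$ of its minimum over $\QMF$.
\end{remark}

The untempered NNGP posterior is that of linear regression with prior $\mathcal N(0,I_d/d)$, so its mean at $x$ is $\alpha Rx/(\alpha+d)$ and its variance is $x^\top x/(\alpha+d)$. \citet[Corollary~3.1]{ZR2026} show that no power-law schedule matches both. Since Lemma~\ref{lem:bound} is uniform in $T$, the restriction to power laws can be dropped (Appendix~\ref{app:recovery}).

\begin{corollary}\label{cor:recovery}
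Assume \eqref{eq:assumptions} and let $(T_M)$ be any positive sequence. If the mean of $f(x)$ under $q_{T_M}^*$ tends to the NNGP posterior mean for every $x$, then its variance tends to the prior variance $v_0(x)$ for every $x$.
\end{corollary}

\section{Comparison with Simulations}\label{sec:simulations}
The simulations of \citet[Section~4]{ZR2026} offer a numerical check, on which the proof does not rely. They take $d=\alpha=2$ and a test input of unit norm. For $c=0.95$ and $\tau=2.618$, they report predictive variances of $0.29$ near $M=2^{10}$ and $0.356$ at $M=2^{28}$, both far from the limit $1/2$. At these widths $MT_M$ equals $3.702$ and $6.909$, and \eqref{eq:s} gives $v=0.290$ and $v=0.356$. The variance of $Z$ thus reproduces both reported values.

\section{Discussion}\label{sec:discussion}
The predictive limit can be found without locating the minimizers, because the value of the objective already controls the distance from the network to $Z$. In particular, the phase transitions do not depend on the mean being carried by one neuron. The test distribution behind Lemma~\ref{lem:bound} spreads the mean evenly over all neurons and has the same limit. The fact that exact minimizers use at most one neuron is a separate result \citep[Theorem~2.1]{ZR2026}, which we neither use nor reprove.

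By Remark~\ref{rem:stronger}, an optimization algorithm exhibits the same transitions as soon as it brings the KL divergence within $o(1/T_M)$ of its minimum. We do not address whether gradient methods achieve this, nor whether a similar decomposition exists for nonlinear or deeper networks.

\appendix

\section{Supplementary Material for Section 3}

\subsection{Proof of Lemma~\ref{lem:identity}}\label{app:identity}
\begin{proof}
Write $\doteq$ for equality up to an additive term that does not depend on $q$. Expanding the two squares gives
\begin{equation}\label{eq:affine}
F(q)-\E\|\beta_q-Z\|^2\doteq2\,\E\bigl[\beta_q^\top(Z-r)\bigr]+2\epsilon\KL(q\,\|\,p).
\end{equation}
By independence, $\E[(b_ma_m)^\top\eta_k\xi_k]=\E[b_m\eta_k]\,\E[a_m^\top\xi_k]$. This vanishes for $k\ne m$, and for $k=m$ it equals $\sqrt{v/M}\,t_m\tr S_m$, because $v=s(1-\rho)/d$. Moreover, $\E\beta_q=(dM)^{-1/2}\sum_m\nu_m\mu_m$. Using $w-r=-\epsilon\sqrt{dM}\,e$ and $v/M=\epsilon\rho$, we obtain
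\begin{equation*}
\E\bigl[\beta_q^\top(Z-r)\bigr]=\epsilon\sum_{m=1}^M\bigl(-\nu_m\mu_m^\top e+\rho\,t_m\tr S_m\bigr).
\end{equation*}
With \eqref{eq:KL}, the right side of \eqref{eq:affine} is therefore $\epsilon$ times a sum over neurons. Omitting the index $m$, each summand is
\begin{equation*}
\Bigl\{\|\mu\|^2-2\nu\mu^\top e+\nu^2\Bigr\}
+\Bigl\{h(st^2)+\sum_{j=1}^d\Bigl[h\bigl((1-\rho)\lambda_j^2\bigr)+2\rho\,t\lambda_j\Bigr]\Bigr\}.
\end{equation*}
The first brace equals $\|\mu-\nu e\|^2+(1-\|e\|^2)\nu^2$. The second differs by a constant from
\begin{equation*}
s\,h(t^2)+\sum_{j=1}^d\Bigl[(1-\rho)\,h(\lambda_j^2)+2\rho\,h(t\lambda_j)\Bigr].
\end{equation*}
Indeed, the two expressions have the same terms in $t^2$, $\lambda_j^2$ and $t\lambda_j$. In both, the coefficient of $\log\lambda_j$ is $-2=-2(1-\rho)-2\rho$, and the coefficient of $\log t$ is $-2=-2s-2d\rho$, by \eqref{eq:relations}. This proves \eqref{eq:identity}. Every term of $D_m$ is nonnegative because $h\ge0$, $\|e\|\le1$ and $s,\rho\in(0,1)$.
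\end{proof}

\subsection{Proof of Lemma~\ref{lem:bound}}\label{app:bound}
\begin{proof}
Define $\nu\ge0$ by $\nu^2=\|w\|\sqrt{d/M}$, and let $q_0\in\QMF$ have the parameters
\begin{equation*}
\mu_m=\nu e,\qquad \nu_m=\nu,\qquad S_m=I_d,\qquad t_m=1\qquad\text{for every }m.
\end{equation*}
Since $h(1)=0$, and either $\nu=0$ or $\|e\|=1$, every $D_m(q_0)$ is zero. Multiply out the products $b_ma_m$ in \eqref{eq:coupling}. The deterministic terms add up to $\nu^2\sqrt{M/d}\,e=w$, and the terms in $\eta_m\xi_m$ are those of $Z$. What remains is
\begin{equation*}
\beta_{q_0}-Z=\frac{\nu}{\sqrt{dM}}\sum_{m=1}^M\bigl(\sqrt{1-\rho}\,\xi_m+\sqrt s\,\eta_me\bigr),
\end{equation*}
whose mean squared norm is $\nu^2(1-\rho+s\|e\|^2/d)\le2\nu^2$. Applying Lemma~\ref{lem:identity} to $q$ and then to $q_0$,
\begin{equation*}
\E\|\beta_q-Z\|^2\le F(q)-C=F(q)-F(q_0)+\E\|\beta_{q_0}-Z\|^2\le F(q)-\min_{\QMF}F+2\nu^2.
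\end{equation*}
The claim follows from $\|w\|\le\|r\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Take $T=T_M$ and $q=q_{T_M}^*$. Lemma~\ref{lem:bound} gives $\beta_q-Z\to0$ in $L^2$. The vectors $\eta_m\xi_m$ are i.i.d.\ with mean zero and covariance $I_d$, so $M^{-1/2}\sum_{m\le M}\eta_m\xi_m$ converges in law to $\mathcal N(0,I_d)$. By \eqref{eq:Z} and Slutsky's lemma, $\beta_q$ converges in law to $\mathcal N(\bar w,\bar vI_d)$ whenever $w\to\bar w$ and $v\to\bar v$, where $\bar v=0$ means a point mass. Here
\begin{equation*}
w=\Bigl(1-\frac{\tau}{\tau_*}M^{1/2-c}\Bigr)_+r,\qquad v=v(\kappa),\qquad\kappa=\tau M^{1-c}.
\end{equation*}
Thus $\bar w$ is $0$, $(1-\tau/\tau_*)_+r$ or $r$ according as $c<1/2$, $c=1/2$ or $c>1/2$. If $\kappa\to\infty$, then $\rho\le\alpha/(\kappa d)\to0$, and \eqref{eq:relations} gives $v=(1-d\rho)(1-\rho)/d\to1/d$. If $\kappa\to0$, then $v\le\kappa/\alpha\to0$. Thus $\bar v$ is $1/d$, $v(\tau)$ or $0$ according as $c<1$, $c=1$ or $c>1$. Taking the inner product with $x$ gives the five cases.
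\end{proof}

\subsection{Proof of Corollary~\ref{cor:recovery}}\label{app:recovery}
\begin{proof}
By Lemma~\ref{lem:bound}, the mean and standard deviation of $f(x)$ under $q_{T_M}^*$ differ by $o(1)$ from those of $Z^\top x$, which are $w^\top x$ and $\sqrt v\,\|x\|$. The hypothesis at $x=r$ gives $(1-T_M\sqrt M/\tau_*)_+\to\alpha/(\alpha+d)$, hence $T_M\sqrt M\to\tau_*d/(\alpha+d)>0$. Therefore $\kappa=MT_M\to\infty$, and $v\to1/d$ as shown in Appendix~\ref{app:main}.
\end{proof}

\end{document}
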